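\documentclass[11pt, leqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[square, authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title[The error estimate for fast SGL Fourier transforms]{A short proof of the error estimate for fast SGL Fourier transforms for scattered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
W\"ulker's fast spherical Gauss-Laguerre (SGL) Fourier transforms evaluate a function of bandwidth $B$ at scattered points in a ball of radius $\rho$. They convert it into a trigonometric polynomial and then apply the non-equispaced FFT (NFFT). The original error estimate is proved by bounding each step of the conversion, using inequalities for Laguerre polynomials, associated Legendre functions, and the gamma function. We give a short proof that needs none of these. The trigonometric polynomial takes only values of the given function, so Parseval's identity controls its coefficients directly. The assumptions are the original ones: exact arithmetic, the Gaussian ansatz function with its usual width, and an oversampling factor of at least two. The resulting bound has an explicit constant, grows polynomially rather than subexponentially in $B$, and implies the original estimate. We also reprove the underlying factorization of the transform.
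\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
Let $H$ be the Hilbert space of measurable functions $f : \mathbb{R}^3 \to \mathbb{C}$ for which
\begin{equation*}
\|f\|_H^2 \,\coloneqq \int_{\mathbb{R}^3} |f(x)|^2 \, \ee^{-\|x\|_2^2} \, \dd x
\end{equation*}
is finite. We write $r$, $\vartheta$, $\varphi$ for spherical coordinates, $L_k^{(\alpha)}$ for the generalized Laguerre polynomials, and $Y_{lm}(\vartheta,\varphi) = Q_{lm} P_{lm}(\cos\vartheta)\,\ee^{\ii m \varphi}$ for the orthonormal spherical harmonics. Here $Q_{lm}$ is a normalization constant, and the associated Legendre function $P_{lm}(\xi)$ is $(1-\xi^2)^{|m|/2}$ times a polynomial of degree $l - |m|$.

\begin{definition}
For integers $|m| \leq l < n$, the \emph{spherical Gauss-Laguerre} (SGL) \emph{basis function} $H_{nlm}$ is given by $H_{nlm}(r,\vartheta,\varphi) \coloneqq N_{nl} \, R_{nl}(r) \, Y_{lm}(\vartheta,\varphi)$, where
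\begin{equation*}
N_{nl} \,\coloneqq\, \sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}, \qquad R_{nl}(r) \,\coloneqq\, L_{n-l-1}^{(l+1/2)}(r^2)\, r^l.
\end{equation*}
A function of the form $f = \sum_{|m| \leq l < n \leq B} \hat{f}_{nlm} H_{nlm}$ is said to have \emph{bandwidth} $B$.
\end{definition}

The orthogonality relations of the Laguerre polynomials and spherical harmonics make the $H_{nlm}$ orthonormal in $H$ \citep[Cor.\,1.3]{prestin_wuelker}. Moreover, $r^l Y_{lm}$ is a homogeneous polynomial of degree $l$ in the Cartesian coordinates, so $H_{nlm}$ is a polynomial of degree $2n-l-2$. Thus, if $f$ has bandwidth $B$ and coefficient vector $\hat{f}$, then
\begin{equation}\label{eq:basic}
f \text{ is a polynomial of degree at most } 2B-2, \qquad \|f\|_H \,=\, \|\hat{f}\|_2.
\end{equation}

Now fix $\rho > 0$ and points $x_0, \dots, x_{M-1} \in \mathbb{R}^3$ with $\|x_i\|_2 \leq \rho$. The matrix $\Lambda \coloneqq [H_{nlm}(x_i)]$ maps $\hat{f}$ to the values $f(x_i)$. \citet{wuelker} introduced the \emph{non-lattice fast SGL Fourier transform} (NFSGLFT), which computes approximations $\tilde{f}(x_i)$ to these values. As in the spherical algorithm of \citet{kunis_potts}, the input is first converted into the coefficient vector $\eta$ of a trigonometric polynomial, which is then passed to the non-equispaced FFT (NFFT) \citep{potts_steidl_tasche}. W\"ulker showed that the conversion is exact, in the form of a factorization of $\Lambda$ \citep[Thm.\,6.2]{wuelker}. For the Gaussian NFFT with oversampling factor $\sigma \geq 2$ and cutoff parameter $q$, he then proved the error estimate \citep[Thm.\,7.1]{wuelker}
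\begin{equation}\label{eq:original}
E_\infty \,\coloneqq\, \max_{i} |f(x_i) - \tilde{f}(x_i)| \,\lesssim\, B^{7/2} \, a_{\rho,B} \exp\bigg(b_{\rho,B} \Big(B + \frac{1}{2}\Big)^{1-1/\ee} + \frac{\rho^2}{2} - \frac{q\pi}{2}\bigg) \|\hat{f}\|_1,
\end{equation}
in which
\begin{equation*}
(a_{\rho,B},\, b_{\rho,B}) \,\coloneqq\,
\begin{cases}
(1,\ \ee^{2/\ee}/2) & \text{if } \rho < 1 \text{ and } B \leq \Big(\frac{\ee^{2/\ee}(\rho^{2/\ee}-1)}{2\ln\rho}\Big)^{1-1/\ee} - \frac{1}{2},\\[3pt]
(\rho^{-1},\ (\ee\rho)^{2/\ee}/2) & \text{otherwise}.
\end{cases}
\end{equation*}

We know of no proof of \eqref{eq:original} other than the original one. It follows the $1$-norm of the input through each factor of $\Lambda$, and for this it uses seven lemmas \citep[Lems.\,7.2--7.8]{wuelker}. These are a bound for Laguerre polynomials, two inequalities for the gamma function and one for the logarithm, and a recursion and two bounds for associated Legendre functions. Even and odd $m$ are estimated separately, as are small and large $\rho$. The result is inserted into a multivariate NFFT estimate \citep[Thm.\,2.7]{wuelker}.

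In this paper, we estimate none of the factors. The trigonometric polynomial is $f$ composed with a map that sends the \emph{whole} torus into the ball of radius $\rho$. Hence
\begin{equation*}
\|\eta\|_2 \,\leq\, \max_{\|x\|_2 \leq \rho} |f(x)| \,\leq\, B^{3/4} \, \ee^{\rho^2/2} \, \|\hat{f}\|_2.
\end{equation*}
The first inequality comes from Parseval's identity. The second depends only on \eqref{eq:basic}, so it can be checked in Cartesian coordinates, where it reduces to a telescoping sum. For $\sigma \geq 2$ and in exact arithmetic, this leads to
\begin{equation*}
E_\infty \,\leq\, 216 \, B^{9/4} \, \ee^{\rho^2/2 - 2q\pi/3} \, \|\hat{f}\|_2,
\end{equation*}
which implies \eqref{eq:original} for all values of the parameters.

The individual tools are known, and our contribution is to combine them in this way. Pulling a function back to a torus is the double Fourier sphere method of \citet{merilees}; see \citep{mildenberger_quellmalz} for a version on the ball. The pointwise bound for $f$ is a classical inequality of Nikolskii type for the Hermite weight (cf.\ the survey \citep{lubinsky}). The telescoping identity that we use for it is familiar from random matrix theory \citep{haagerup_thorbjornsen}. Our treatment of the Gaussian NFFT follows the univariate analysis of \citet{dutt_rokhlin} and \citet{steidl}; see also \citep[Sect.\,2]{potts_tasche}, and \citep{elbel_steidl} for several variables. We prove what we need of each, and no result of \citep{wuelker} enters the proofs.

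Section \ref{sec:nfft} treats the NFFT. In Section \ref{sec:nfsglft}, we describe the NFSGLFT and prove the factorization. Section \ref{sec:error} contains the error estimate and its consequence for the complexity.

\begin{notation}
Throughout, $B \geq 2$, $\sigma \geq 2$, and $q \geq 1$ are integers, and $I \coloneqq \{-2B, \dots, 2B-1\}$. We write $k = [\kappa_0,\kappa_1,\kappa_2]$ and $t = [\tau_0,\tau_1,\tau_2]$. The symbol $\lesssim$ denotes inequality up to an absolute constant.
\end{notation}

\section{Non-equispaced fast Fourier transform (NFFT)}
\label{sec:nfft}
The NFFT approximates a trigonometric polynomial $p(t) = \sum_{k \in I^3} \eta_k \, \ee^{\ii \langle k,t \rangle}$ by translates of a truncated Gaussian on a grid of mesh size $h \coloneqq 2\pi/(4\sigma B)$.

\begin{definition}[Gaussian NFFT]\label{def:nfft}
Set
\begin{equation*}
\lambda \,\coloneqq\, \frac{\sigma q}{(2\sigma-1)\pi}, \qquad G(v) \,\coloneqq\, \frac{\ee^{-v^2/(2\lambda)}}{\sqrt{2\pi\lambda}},
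\end{equation*}
and let $\psi$ equal $G$ on $[-q,q]$ and zero elsewhere. The NFFT computes the periodic array
\begin{equation*}
\alpha_z \,\coloneqq\, \sum_{k \in I^3} \eta_k \, \ee^{\lambda h^2 \|k\|_2^2/2} \, \ee^{\ii h \langle k,z \rangle}, \qquad z = [z_0,z_1,z_2] \in \mathbb{Z}^3,
\end{equation*}
by an FFT. At a target point $t$, it returns
\begin{equation*}
s(t) \,\coloneqq\, \sum_{z \in \mathbb{Z}^3} \alpha_z \prod_{j=0}^{2} \psi(\tau_j/h - z_j).
\end{equation*}
\end{definition}

This is the approximant of \citep[Sect.\,2]{wuelker}, with the same $\lambda$. We have only unfolded the periodization and cancelled a factor $h^3$.

\begin{lemma}\label{lem:nfft}
Let\/ $\delta \coloneqq \exp\big({-q\pi}\big(1 - \frac{1}{2\sigma-1}\big)\big)$. Then\/ $|p(t) - s(t)| \leq 27 \, \delta \, \|\eta\|_1$ for all\/ $t \in \mathbb{R}^3$.
\end{lemma}

\begin{proof}
Since $\sigma \geq 2$, we have $\delta \leq \ee^{-2\pi/3} < 1/8$. From $q = \pi\lambda(2 - 1/\sigma)$, we get
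\begin{equation}\label{eq:delta}
\delta \,=\, \ee^{-2\pi^2\lambda(1-1/\sigma)} \,=\, \ee^{\lambda\pi^2/(2\sigma^2) - q^2/(2\lambda)}, \qquad 2\pi\lambda \geq 1, \qquad q/\lambda \geq \pi.
\end{equation}
Inserting $\alpha_z$ into $s$ gives
\begin{equation*}
s(t) \,=\, \sum_{k \in I^3} \eta_k \, \ee^{\ii \langle k,t \rangle} \prod_{j=0}^2 \mu(h\kappa_j, \tau_j/h), \qquad
\mu(\nu,v) \,\coloneqq\, \ee^{\lambda\nu^2/2} \sum_{z \in \mathbb{Z}} \psi(v-z) \, \ee^{-\ii\nu(v-z)}.
\end{equation*}
Only frequencies $|\nu| \leq \pi/\sigma$ occur here. We show that $|\mu(\nu,v) - 1| \leq 5\delta$ for these.

With $G$ in place of $\psi$, the Poisson summation formula and $\int_{\mathbb{R}} G(v) \, \ee^{-\ii\xi v} \, \dd v = \ee^{-\lambda\xi^2/2}$ yield
\begin{equation*}
\ee^{\lambda\nu^2/2} \sum_{z \in \mathbb{Z}} G(v-z) \, \ee^{-\ii\nu(v-z)} \,=\, 1 + \sum_{z \neq 0} \ee^{-2\pi\lambda z(\pi z + \nu)} \, \ee^{2\pi\ii z v}.
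\end{equation*}
As $z(\pi z + \nu) \geq \pi |z| (1 - 1/\sigma)$, the $z$th term on the right has modulus at most $\delta^{|z|}$. Passing from $G$ to $\psi$ removes the terms with $|v - z| > q$ on the left. By \eqref{eq:delta}, their moduli add up to at most
\begin{equation*}
2\,\ee^{\lambda\pi^2/(2\sigma^2)} \sum_{j \geq 0} G(q+j) \,\leq\, 2\delta \sum_{j \geq 0} \ee^{-\pi j}.
\end{equation*}
Both geometric series have ratio less than $1/8$, so $|\mu(\nu,v) - 1| \leq 4\delta \cdot 8/7 \leq 5\delta$. A product of three such factors therefore differs from $1$ by at most $(1+5\delta)^3 - 1 \leq 27\delta$.
\end{proof}

\section{Derivation of the fast algorithms}
\label{sec:nfsglft}
Consider the map
\begin{equation*}
X(t) \,\coloneqq\, \frac{\rho}{2}(1 + \cos\tau_0) \, [\sin\tau_1 \cos\tau_2,\ \sin\tau_1 \sin\tau_2,\ \cos\tau_1], \qquad t \in \mathbb{R}^3.
\end{equation*}
It satisfies $\|X(t)\|_2 \leq \rho$ for all $t$. If $x_i$ has spherical coordinates $r_i$, $\vartheta_i$, $\varphi_i$, then $x_i = X(\tilde{x}_i)$ with $\tilde{x}_i \coloneqq [\arccos(2r_i/\rho - 1), \vartheta_i, \varphi_i]$. We shall see that the NFSGLFT is the NFFT applied to $f \circ X$.

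To state the algorithm, we recall its matrices. Let $\omega_j \coloneqq (2j+1)\pi/(4B)$ for $0 \leq j < 2B$. The discrete cosine transform $K$ is the $2B \times 2B$ matrix with entries $K_{0j} = 1/(2B)$ and $K_{\kappa j} = \cos(\kappa\omega_j)/B$ for $0 < \kappa < 2B$. Since $\sum_j \cos(\kappa\omega_j) = 0$ for $0 < \kappa < 4B$, it maps the values of a cosine polynomial $\sum_{\kappa=0}^{2B-1} c_\kappa \cos(\kappa\tau)$ at the nodes $\omega_j$ to the coefficients $[c_\kappa]$. Let $A$ and $W$ be the $4B \times 2B$ matrices that map $[c_\kappa]$ to the complex Fourier coefficients, indexed by $I$, of
\begin{equation*}
\sum_{\kappa=0}^{2B-1} c_\kappa \cos(\kappa\tau) \qquad\text{and}\qquad \sin\tau \sum_{\kappa=0}^{2B-2} c_\kappa \cos(\kappa\tau),
\end{equation*}
respectively. Put $W_m \coloneqq A$ and $d_m \coloneqq 0$ for even $m$, and $W_m \coloneqq W$ and $d_m \coloneqq 1$ for odd $m$. Finally, let
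\begin{equation*}
R_l \,\coloneqq\, \Big[N_{nl} R_{nl}\Big(\frac{\rho}{2}(1+\cos\omega_j)\Big)\Big]_{\substack{0 \leq j < 2B\\ l < n \leq B}}, \qquad
\tilde{L}_m^{\mathrm{T}} \,\coloneqq\, \bigg[\frac{Q_{lm} P_{lm}(\cos\omega_j)}{(\sin\omega_j)^{d_m}}\bigg]_{\substack{0 \leq j < 2B\\ |m| \leq l < B}}.
\end{equation*}

\begin{definition}[{NFSGLFT, \citep[Sect.\,6]{wuelker}}]\label{def:nfsglft}
Given $\hat{f}$, carry out the following steps.
\begin{enumerate}[label=(S\arabic*)]\setlength{\itemsep}{3pt}
\item For $|m| \leq l < B$, compute $[\beta_{\kappa_0 l m}]_{\kappa_0 \in I} \coloneqq A K R_l \, [\hat{f}_{nlm}]_{n}$.
\item For $\kappa_0 \in I$ and $|m| < B$, compute $[\eta_{\kappa_0 \kappa_1 m}]_{\kappa_1 \in I} \coloneqq W_m K \tilde{L}_m^{\mathrm{T}} \, [\beta_{\kappa_0 l m}]_{l}$.
\item Extend $\eta$ to $I^3$ by zeros, apply the NFFT to it, and return $\tilde{f}(x_i) \coloneqq s(\tilde{x}_i)$.
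\end{enumerate}
\end{definition}

The variants in \citep{wuelker} differ in how the products in (S1) and (S2) are evaluated. In exact arithmetic, they all produce the same $\eta$. We write $Z$ for the zero padding in (S3) and $N \coloneqq [\ee^{\ii\langle k, \tilde{x}_i \rangle}]_{0 \leq i < M,\, k \in I^3}$.

\begin{theorem}\label{thm:factorization}
If\/ $f$ has bandwidth\/ $B$, then the vector\/ $\eta$ of Definition \ref{def:nfsglft} satisfies
\begin{equation}\label{eq:pullback}
\sum_{k \in I^3} \eta_k \, \ee^{\ii \langle k,t \rangle} \,=\, f(X(t)) \qquad \text{for all } t \in \mathbb{R}^3.
\end{equation}
In particular,
\begin{equation}\label{eq:factorization}
\Lambda \,=\, N \, Z \, \bigg(\bigoplus_{\kappa_0 \in I,\ |m| < B} W_m K \tilde{L}_m^{\mathrm{T}}\bigg) \bigg(\bigoplus_{|m| \leq l < B} A K R_l\bigg),
\end{equation}
where the direct sums act on arrays as in \textup{(S2)} and \textup{(S1)}.
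\end{theorem}

\begin{proof}
By linearity, we may take $f = H_{nlm}$. The function $g_0(\tau) \coloneqq N_{nl} R_{nl}(\rho(1+\cos\tau)/2)$ is a cosine polynomial of degree at most $2B-2$. On $(0,\pi)$, the function $Q_{lm}P_{lm}(\cos\tau)$ equals $g_1(\tau) \coloneqq (\sin\tau)^{d_m} c(\tau)$ for a cosine polynomial $c$ of degree at most $B-1$. Column $n$ of $R_l$ and column $l$ of $\tilde{L}_m^{\mathrm{T}}$ consist of the values of $g_0$ and $c$ at the nodes. So (S1) produces the Fourier coefficients of $g_0$, and (S2) multiplies each of them by those of $g_1$. The left-hand side of \eqref{eq:pullback} is therefore $g_0(\tau_0) \, g_1(\tau_1) \, \ee^{\ii m \tau_2}$.

For $t \in (0,\pi)^3$, this equals $H_{nlm}(X(t))$ by definition. Since $f$ is a polynomial, both sides of \eqref{eq:pullback} are trigonometric polynomials, so they agree everywhere. Setting $t = \tilde{x}_i$ gives \eqref{eq:factorization}.
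\end{proof}

Identity \eqref{eq:factorization} is the factorization \citep[Thm.\,6.2]{wuelker}, where $K$ is written $D_{2B}\tilde{C}_{2B}$. The permutation matrices appearing there serve to reorder the arrays when these are stored as column vectors.

\section{Error estimate}
\label{sec:error}
We can now bound the error $E_\infty$ defined in \eqref{eq:original}.

\begin{theorem}\label{thm:error}
Let\/ $f$ have bandwidth\/ $B$, and let\/ $\|x_i\|_2 \leq \rho$ for all\/ $i$. In exact arithmetic, the NFSGLFT with the Gaussian NFFT of Definition \ref{def:nfft} and\/ $\sigma \geq 2$ satisfies
\begin{equation}\label{eq:main}
E_\infty \,\leq\, 216 \, B^{9/4} \exp\bigg(\frac{\rho^2}{2} - q\pi\Big(1 - \frac{1}{2\sigma-1}\Big)\bigg) \|\hat{f}\|_2.
\end{equation}
In particular, the estimate \eqref{eq:original} holds, with implied constant\/ $216$.
\end{theorem}

The proof needs one more lemma, which does not involve the SGL basis.

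\begin{lemma}\label{lem:pointwise}
Every polynomial\/ $f$ on\/ $\mathbb{R}^3$ of degree less than\/ $2B$ satisfies
\begin{equation*}
|f(x)| \,\leq\, B^{3/4} \, \ee^{\|x\|_2^2/2} \, \|f\|_H, \qquad x \in \mathbb{R}^3.
\end{equation*}
\end{lemma}

\begin{proof}
Let $u_0, u_1, \dots$ be the Hermite functions, and put $u_{-1} \coloneqq 0$. They are orthonormal in $L^2(\mathbb{R})$, and $u_\kappa(\xi)\,\ee^{\xi^2/2}$ is a real polynomial of degree $\kappa$. The standard recurrences for Hermite polynomials \citep[Sect.\,5.5]{szego} give
\begin{equation*}
2u_\kappa' \,=\, \sqrt{2\kappa} \; u_{\kappa-1} - \sqrt{2\kappa+2} \; u_{\kappa+1}.
\end{equation*}
Hence the derivative of $S \coloneqq \sum_{\kappa=0}^{2B-1} u_\kappa^2$ telescopes to $S' = -2\sqrt{B} \, u_{2B-1} u_{2B}$. As $S$ vanishes at $\pm\infty$, the Cauchy-Schwarz inequality shows that
\begin{equation*}
S(\xi) \,\leq\, \frac{1}{2} \int_{\mathbb{R}} |S'(v)| \, \dd v \,\leq\, \sqrt{B}, \qquad \xi \in \mathbb{R}.
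\end{equation*}
Now write $x = [\xi_0,\xi_1,\xi_2]$ and expand
\begin{equation*}
f(x) \, \ee^{-\|x\|_2^2/2} \,= \sum_{k \in \{0,\dots,2B-1\}^3} c_k \, u_{\kappa_0}(\xi_0) \, u_{\kappa_1}(\xi_1) \, u_{\kappa_2}(\xi_2).
\end{equation*}
By orthonormality, $\sum_k |c_k|^2 = \|f\|_H^2$. Applying the Cauchy-Schwarz inequality to the sum, we obtain
\begin{equation*}
|f(x)|^2 \, \ee^{-\|x\|_2^2} \,\leq\, \|f\|_H^2 \, S(\xi_0) S(\xi_1) S(\xi_2) \,\leq\, B^{3/2} \, \|f\|_H^2. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Apply Parseval's identity to \eqref{eq:pullback}. Since $\|X(t)\|_2 \leq \rho$ for all $t$, Lemma \ref{lem:pointwise} and \eqref{eq:basic} give
\begin{equation*}
\|\eta\|_2 \,=\, \bigg(\frac{1}{(2\pi)^3} \int_{[0,2\pi)^3} |f(X(t))|^2 \, \dd t\bigg)^{1/2} \leq\, B^{3/4} \, \ee^{\rho^2/2} \, \|\hat{f}\|_2.
\end{equation*}
By \eqref{eq:pullback} again, $f(x_i) - \tilde{f}(x_i)$ is the error of the NFFT at $\tilde{x}_i$. The vector $\eta$ has $(4B)^3$ entries, so Lemma \ref{lem:nfft} yields
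\begin{equation*}
E_\infty \,\leq\, 27 \, \delta \, \|\eta\|_1 \,\leq\, 27 \, \delta \, (4B)^{3/2} \, \|\eta\|_2 \,\leq\, 216 \, B^{9/4} \, \ee^{\rho^2/2} \, \delta \, \|\hat{f}\|_2.
\end{equation*}
This is \eqref{eq:main}.

To deduce \eqref{eq:original}, note that $B^{9/4} \leq B^{7/2}$, $\delta \leq \ee^{-q\pi/2}$, $\|\hat{f}\|_2 \leq \|\hat{f}\|_1$, and $(B+1/2)^{1-1/\ee} \geq 1$. As $b_{\rho,B} > 0$, it remains to see that $a_{\rho,B} \exp(b_{\rho,B}) \geq 1$. For $\rho < 1$, this holds because $a_{\rho,B} \geq 1$. For $\rho \geq 1$, we have $a_{\rho,B} = \rho^{-1}$ and $b_{\rho,B} \geq \sqrt{\rho} \geq \ln\rho$.
\end{proof}

We close with a consequence for the choice of $q$. By \eqref{eq:main}, an error $E_\infty \leq \varepsilon \|\hat{f}\|_2$ is guaranteed as soon as
\begin{equation*}
q \,\geq\, \frac{3}{2\pi} \bigg(\frac{9}{4} \ln B + \frac{\rho^2}{2} + \ln\frac{216}{\varepsilon}\bigg).
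\end{equation*}
For fixed $\rho$ and $\varepsilon$, it thus suffices to take $q = \mathcal{O}(\log B)$, whereas \eqref{eq:original} calls for $q$ of order $B^{1-1/\ee}$. With $\sigma = 2$, the fastest variant of the NFSGLFT takes $\mathcal{O}(B^3 \log^2 B + q^3 M)$ operations \citep[Table 1]{wuelker}, which now becomes $\mathcal{O}(B^3 \log^2 B + M \log^3 B)$. For $M$ of order $B^3$, this is $\mathcal{O}(B^3 \log^3 B)$, in place of the $\mathcal{O}(B^{6-3/\ee})$ that \citet[Sect.\,1.1]{kileel_et_al} derived from \eqref{eq:original}. The factor $\ee^{\rho^2/2}$ is present in both estimates, and neither accounts for rounding errors.

\end{document}
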